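# Square-Root Subregularity from Second-Order Data: Characterization and Application

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a finite-dimensional generalized equation with a smooth single-valued part and a polyhedral set-valued part. Under square-root metric subregularity, the tangents to its solution set are the zeros of the second-order contingent derivative. These zeros depend only on the first two derivatives of the smooth part at the solution, whereas subregularity also depends on higher-order terms. We determine exactly which first and second derivatives guarantee square-root subregularity for every $C^2$ mapping that has them. The criterion compares a Morse index with a corank along the zeros of the second-order contingent derivative. It needs no convexity and is strictly weaker than 2-regularity. If it fails, then the same derivatives are shared by a polynomial of degree at most nine that violates the square-root error bound, by a $C^\infty$ mapping with no Hölder error bound, and by a $C^\infty$ mapping that violates the tangent formula at solutions arbitrarily close to the given one. Applications concern constrained equations, variational inequalities over polyhedra, and complementarity systems.

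**Keywords** Second-Order Contingent Derivative · Generalized Equation · Hölder Metric Subregularity · Tangent Cone · Morse Index · 2-Regularity

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 90C31 · 90C33

## 1 Introduction

Error bounds allow local properties of a solution set to be read off from derivatives. For a generalized equation

$$0\in F(u)+\Gamma(u) \tag{1}$$

with smooth $F$ and polyhedral $\Gamma$, Jelitte [12] computed the second-order contingent derivative of $F+\Gamma$ at a solution $u^*$. This gives a formula for the tangent cone to the solution set, provided that $F+\Gamma$ is square-root metrically subregular.

The formula involves only the 2-jet of $F$, that is, its value and first two derivatives at $u^*$. Its hypothesis involves more. On $\mathbb R^2$, the equations $u_1^2=0$ and $u_1^2+u_2^4=0$ have the same 2-jet at the origin, and only the first satisfies the error bound and the formula. We therefore ask: *which 2-jets guarantee square-root subregularity, whatever the higher-order terms are?*

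Two families of sufficient conditions are relevant. The first excludes degenerate multipliers along critical directions. It includes 2-regularity [4,6,11], criteria for metric pseudo-(sub)regularity [7,10], and the conditions in [12, Theorems 5–7]. The second family admits degenerate multipliers but requires the associated quadratic forms to have a large Morse index. It goes back to Agrachev and Arutyunov [1,2,3]; see also [5] for sufficient conditions for square-root metric regularity. Example 1 gives a jet that guarantees the error bound although 2-regularity, pseudo-subregularity of order two, and the classical index inequality all fail.

Our main result, Theorem 1, answers the question for every polyhedral $\Gamma$ and $C^2$ data. It also shows that a 2-jet either guarantees the exponent $1/2$ or guarantees no Hölder error bound at all. Moreover, a jet guarantees the tangent formula at all nearby solutions only if it guarantees square-root subregularity. The question resembles Kuo's problem of which jets determine a zero set up to homeomorphism [13], but the answer is different. Our error bounds have a fixed right-hand side and a variable point. They should be distinguished from covering estimates at a fixed base point, as in [16], which we do not study.

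Section 2 introduces the index condition. Section 3 proves that it is necessary and sufficient, and gives the exact condition for a class of less smooth mappings. Section 4 treats special problem classes.

Norms are Euclidean, and $\mathscr B_r$ is the closed ball of radius $r$ about the origin. A set is *polyhedral* if it is a finite union of convex polyhedra, and a mapping is polyhedral if its graph is. We write $T_\Omega(\xi)$ for the contingent cone and $K^\circ$ for the polar of a cone $K$.

## 2 Preliminaries

Throughout, $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^m$ is polyhedral. For continuous $F:\mathbb R^n\to\mathbb R^m$, let $\mathrm{SOL}_F$ be the solution set of (1), and put $r_F(u):=\operatorname{dist}[0,F(u)+\Gamma(u)]$.

**Definition 1** Let $u^*\in\mathrm{SOL}_F$.

(a) The *second-order contingent derivative* $C^2(F+\Gamma)(u^*|0)(w)$ is the set of all $\chi$ for which there are $t_k\searrow0$ and $(w_k,\chi_k)\to(w,\chi)$ with $t_k^2\chi_k\in(F+\Gamma)(u^*+t_kw_k)$.

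(b) $F+\Gamma$ is *subregular of order* $\alpha>0$ at $u^*$ if, for some $c>0$,
$$\operatorname{dist}[u,\mathrm{SOL}_F]\le c\,r_F(u)^\alpha\quad\text{for all $u$ near $u^*$.}$$
For $\alpha=1/2$ we call it *square-root subregular*.

By [15, Proposition 34], restated in [12, Theorem 4], square-root subregularity at a solution $u$ implies the *tangent formula*

$$T_{\mathrm{SOL}_F}(u)=\{w\mid 0\in C^2(F+\Gamma)(u|0)(w)\}. \tag{2}$$

After a translation, we may assume $u^*=0$ and $F(0)=0$. Near the origin, $\operatorname{gph}\Gamma$ coincides with its tangent cone. Replacing it by this cone changes neither the solutions nor the small residuals near $0$. So we assume that $P:=\operatorname{gph}\Gamma$ is a finite union of convex polyhedral cones, called its *components*.

Fix $L\in\mathbb R^{m\times n}$ and a symmetric bilinear mapping $Q:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$, and put

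$$\mathscr J:=\{F\in C^2(\mathbb R^n,\mathbb R^m)\mid F(0)=0,\ F'(0)=L,\ F''(0)=Q\}.$$

We write $Q(w)$ for the matrix of $h\mapsto Q(w,h)$. We also set $\Lambda(u,y):=Lu+y$, so that $\Lambda^\top z=(L^\top z,z)$.

Next, fix a finite partition of $P$ into *cells*. These are relative interiors of convex polyhedral cones on each of which $T_P(\cdot)$ is constant. One such partition is given by the sign patterns of the linear forms that define the components. For a cell $\sigma$, let $T_\sigma$ be the common tangent cone, and put

$$V_\sigma:=\operatorname{span}\sigma,\qquad N_\sigma:=T_\sigma^\circ .$$

The cone $N_\sigma$ is convex polyhedral. It lies in $V_\sigma^\perp$, because $V_\sigma\subset T_\sigma$.

**Definition 2** A cell $\sigma$ is *essential* if $\operatorname{span}N_\sigma=V_\sigma^\perp$.

If $P$ is convex, the relative interiors of its faces can serve as cells, and all of them are essential. For a cell $\sigma$ and $w\in\mathbb R^n$, define

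$$\begin{aligned}
\mathscr T_\sigma&:=\{w\ne0\mid (w,-Lw)\in\operatorname{cl}\sigma,\ -Q(w,w)\in\Lambda(\operatorname{cl}\sigma)\},\\
Z_\sigma(w)&:=\{z\mid -\Lambda^\top z\in N_\sigma,\ -(Q(w)^\top z,0)\in N_\sigma+\operatorname{im}\Lambda^\top\},\\
K_\sigma&:=\{h\mid (h,-Lh)\in V_\sigma\},\\
K_\sigma(w)&:=\{h\in K_\sigma\mid Q(w,h)\in\Lambda V_\sigma\},\\
c_\sigma(w)&:=m-\dim\big(\Lambda V_\sigma+Q(w)K_\sigma\big).
\end{aligned}$$

Let $\mathscr T$ be the union of the sets $\mathscr T_\sigma$ over all cells. By [12, Corollary 2], for $F\in\mathscr J$ this is the set of $w\neq0$ with $0\in C^2(F+\Gamma)(0|0)(w)$. The number $c_\sigma(w)$ is the corank that measures the failure of 2-regularity along the cell.

The *index* of a quadratic form on a subspace is the number of negative eigenvalues of its restriction to that subspace.

**Definition 3** The *index condition* holds if, for every essential cell $\sigma$, every $w\in\mathscr T_\sigma$, and every $z\in Z_\sigma(w)\setminus\{0\}$,

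$$\text{the form } h\mapsto\langle z,Q(h,h)\rangle\text{ has index at least } c_\sigma(w)\text{ on }K_\sigma(w). \tag{3}$$

**Lemma 1** *Let $\sigma$ be a cell, $w\in\mathbb R^n$, and $z\in Z_\sigma(w)\setminus\{0\}$.*

*(a) The vector $z$ is orthogonal to $\Lambda V_\sigma+Q(w)K_\sigma$. In particular, $c_\sigma(w)\ge1$.*

*(b) It holds that $\dim K_\sigma(w)=\dim V_\sigma-m+c_\sigma(w)$.*

*(c) Condition (3) fails if and only if there is a subspace $S\subset K_\sigma(w)$ with*

$$\dim S>\dim V_\sigma-m,\qquad \langle z,Q(h,h)\rangle\ge0\quad\forall h\in S. \tag{4}$$

*Proof* (a): Recall that $N_\sigma\perp V_\sigma$. Pair the first inclusion defining $Z_\sigma(w)$ with elements of $V_\sigma$, and the second with $(h,-Lh)\in V_\sigma\cap\ker\Lambda$.

(b): Apply the rank–nullity theorem to $\Lambda|_{V_\sigma}$ and to the mapping $K_\sigma\to\mathbb R^m/\Lambda V_\sigma$ induced by $Q(w)$.

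(c): The largest dimension of a subspace on which the form is nonnegative equals $\dim K_\sigma(w)$ minus the index. Now use (b). □

## 3 Characterization of the Second-Order Data

### 3.1 The Error Bound

A point that violates the error bound produces a local minimizer of a penalized residual. Quadratic penalties were used for error bounds with fractional exponents in [14], and passing to a limit of subspaces in second-order conditions is Arutyunov's technique [2]. To handle nonconvex $P$, we add a generic linear term, in the spirit of [17]. It forces the minimizer into an essential cell.

**Lemma 2** *Let $F$ have a locally Lipschitz derivative, with $F(0)=0$. Let $0<\varepsilon<1/4$, and let $x$ satisfy $r_F(x)<\varepsilon^2\operatorname{dist}[x,\mathrm{SOL}_F]^2$. Then there are an essential cell $\sigma$, a point $p=(u,y)\in\sigma$, a unit vector $z$, and $g\in\mathbb R^{n+m}$ such that, with $t:=\|u\|$,*

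$$0<t\le2\|x\|,\qquad \|F(u)+y\|\le\varepsilon t^2,\qquad\|g\|\le3\varepsilon t, \tag{5}$$

$$-(F'(u)^\top z,z)-g\in N_\sigma. \tag{6}$$

*If $F$ is $C^2$, then in addition*

$$\langle z,F''(u)(h,h)\rangle\ge-2\varepsilon\|h\|^2\quad\text{whenever }(h,\eta)\in V_\sigma,\ F'(u)h+\eta\in\mathbb Rz. \tag{7}$$

*Proof* Put $\rho:=\operatorname{dist}[x,\mathrm{SOL}_F]$, so that $0<\rho\le\|x\|$. Consider

$$\psi(u,y):=\|F(u)+y\|+\varepsilon\|u-x\|^2$$

on the compact set $X:=\{(u,y)\in P\mid\|u-x\|\le\rho/2,\ \|F(u)+y\|\le\rho^2\}$. Its minimum is less than $\varepsilon^2\rho^2$. Hence, for all small $b\in\mathbb R^{n+m}$, every minimizer $p=(u,y)$ of $\psi+\langle b,\cdot\rangle$ on $X$ satisfies $\psi(p)<\varepsilon^2\rho^2$. Such a point has $\|u-x\|<\rho/2$, so $u\notin\mathrm{SOL}_F$, and

$$0<\|F(u)+y\|<\varepsilon^2\rho^2.$$

Thus $p$ is a local minimizer on $P$. It lies in the open set $U:=\{(u,y)\mid F(u)+y\ne0\}$, on which $\nabla\psi$ is locally Lipschitz. For the cell $\sigma$ containing $p$, we get

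$$-b\in\nabla\psi(p)+N_\sigma. \tag{8}$$

If a cell $\sigma$ is not essential, then $\dim V_\sigma+\dim N_\sigma<n+m$. The image of $(\sigma\cap U)\times N_\sigma$ under the locally Lipschitz mapping $(p,\nu)\mapsto-\nabla\psi(p)-\nu$ is then a Lebesgue null set. Choose a small $b$ outside these finitely many null sets, with $\|b\|\le\varepsilon\rho/2$. By (8), the minimizer $p$ lies in an essential cell.

Put $\beta:=\|F(u)+y\|$, $z:=(F(u)+y)/\beta$, and $g:=(2\varepsilon(u-x),0)+b$. Then (8) is (6), and (5) follows from $\rho/2\le\|x\|/2\le t\le2\|x\|$.

Finally, let $F$ be $C^2$, and let $(h,\eta)\in V_\sigma$ satisfy $F'(u)h+\eta=\alpha z$. For small $|s|$ we have $p+s(h,\eta)\in\sigma$, and

$$\|F(u+sh)+y+s\eta\|=\beta+s\alpha+\tfrac12s^2\langle z,F''(u)(h,h)\rangle+o(s^2).$$

Minimality at $s=0$ gives (7). □

**Proposition 1** *Under the index condition, there is $\varepsilon>0$ with the following property. If $F$ is $C^2$, $F(0)=0$, $F'(0)=L$, $\|x\|\le\varepsilon$, and $\|F''(\cdot)-Q\|\le\varepsilon$ on $\mathscr B_{2\|x\|}$, then*

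$$\operatorname{dist}[x,\mathrm{SOL}_F]\le\varepsilon^{-1}\sqrt{r_F(x)}.$$

*Proof* Otherwise there are counterexamples $F_k,x_k$ for a sequence $\varepsilon_k\searrow0$. Lemma 2 gives corresponding $p_k=(u_k,y_k)$, $z_k$, $g_k$, and $t_k\to0$. Passing to a subsequence, we may assume that the essential cell $\sigma$ is fixed, that $u_k/t_k\to w$, and that $z_k\to z$. Both limits are unit vectors. Taylor's formula yields

$$F_k(u_k)=Lu_k+\tfrac12t_k^2Q(w,w)+o(t_k^2),\qquad F_k'(u_k)=L+t_kQ(w)+o(t_k). \tag{9}$$

With (5), this gives $p_k/t_k\to(w,-Lw)$ and $2t_k^{-2}\Lambda p_k\to-Q(w,w)$. Since $\Lambda(\operatorname{cl}\sigma)$ is closed, $w\in\mathscr T_\sigma$.

Next, (6) becomes

$$-\Lambda^\top z_k-t_k(Q(w)^\top z,0)+o(t_k)\in N_\sigma.$$

Pass to the limit once directly and once after division by $t_k$. Since $N_\sigma+\operatorname{im}\Lambda^\top$ is closed, $z\in Z_\sigma(w)$.

Now consider the subspaces

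$$E_k:=\{(h,\eta)\in V_\sigma\mid F_k'(u_k)h+\eta\in\mathbb Rz_k\}.$$

Their dimensions are at least $\dim V_\sigma-m+1$. Along a subsequence, they have constant dimension and converge to a subspace $E\subset V_\sigma$ of that dimension.

Let $e=(h,\eta)\in E$ be the limit of $e_k=(h_k,\eta_k)\in E_k$, and write $F_k'(u_k)h_k+\eta_k=\alpha_kz_k$. Pairing (6) with $e_k$ gives $\alpha_k=-\langle g_k,e_k\rangle=o(t_k)$. So, by (9),

$$\Lambda e_k=-t_kQ(w,h)+o(t_k).$$

It follows that $\eta=-Lh$ and $Q(w,h)\in\Lambda V_\sigma$, that is, $h\in K_\sigma(w)$. By (7), $\langle z,Q(h,h)\rangle\ge0$. The projection $(h,\eta)\mapsto h$ is injective on $E$, so its image $S$ satisfies (4). This contradicts the index condition. □

### 3.2 Construction of Mappings without an Error Bound

In this subsection we fix an essential cell $\sigma$ and unit vectors $w\in\mathscr T_\sigma$ and $z\in Z_\sigma(w)$. We abbreviate $V:=V_\sigma$, and $\Pi$ denotes the orthogonal projection onto $z^\perp$.

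The plan is to make the graph of $-F$ touch $P$ along a curve tangent to $(w,-Lw)$, and then to separate the two sets by a very small amount. We first construct the curve and a field of normals along it.

**Lemma 3** *There are polynomial curves $p(t)=(\bar u(t),\bar y(t))$ and $\nu(t)=(a(t),\zeta(t))$ in $\mathbb R^n\times\mathbb R^m$, of degrees at most three and two, and $\kappa>0$, with the following properties.*

*(a) For small $t>0$, $p(t)\in\sigma$. Moreover,*
$$\langle w,\bar u(t)\rangle=t,\qquad\bar u(t)=tw+O(t^2),\qquad\Lambda p(t)=-\tfrac12t^2Q(w,w)+O(t^3).$$

*(b) It holds that $\zeta(0)=z$, $\langle z,\zeta(t)\rangle=1$, and $a(t)=(L+tQ(w))^\top\zeta(t)+O(t^2)$.*

*(c) For small $t>0$, if $p(t)+e\in P$ and $\|e\|\le\kappa t^3$, then $\langle\nu(t),e\rangle\ge\kappa t^2\operatorname{dist}[e,V]$.*

*Proof* (a): Put $p_1:=(w,-Lw)\in\operatorname{cl}\sigma\cap\ker\Lambda$. Choose $p_2\in\operatorname{cl}\sigma$ with $\Lambda p_2=-\frac12Q(w,w)$, and any $p_3\in\sigma$. With $\alpha_i:=\langle(w,0),p_i\rangle$, set

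$$p(t):=(t-\alpha_2t^2-\alpha_3t^3)p_1+t^2p_2+t^3p_3.$$

The identities are immediate, and $p(t)\in\sigma$ follows from $\operatorname{cl}\sigma+\sigma\subset\sigma$. This part uses only $w\in\mathscr T_\sigma$.

(b): For a suitable $\lambda$, both $\nu_0:=\Lambda^\top z$ and $\nu_1:=(Q(w)^\top z,0)+\Lambda^\top\lambda$ belong to $-N_\sigma$. Choose $\nu_2$ in the relative interior of $-N_\sigma$. With $\beta_i:=\langle(0,z),\nu_i\rangle$, set

$$\nu(t):=(1-\beta_1t-\beta_2t^2)\nu_0+t\nu_1+t^2\nu_2.$$

Then $\zeta(0)=z$, $\langle z,\zeta(t)\rangle=1$, and $a(t)-L^\top\zeta(t)=tQ(w)^\top z+O(t^2)$. This gives (b).

(c): Since $\sigma$ is essential, $-N_\sigma$ contains a ball about $\nu_2$ in $V^\perp$. Hence, for small $\kappa$, we have $\langle\nu_2,e\rangle\ge\kappa\operatorname{dist}[e,V]$ for all $e\in T_\sigma$. Also $\langle\nu_0,e\rangle\ge0$ and $\langle\nu_1,e\rangle\ge0$ on $T_\sigma$. It therefore suffices to show that the vectors $e$ in (c) lie in $T_\sigma$.

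Let $\ell$ be one of the finitely many linear forms that define the components of $P$. The polynomial $\ell(p(t))$ has degree at most three. So it either vanishes identically, or its modulus is at least a positive multiple of $t^3$ for small $t>0$. After decreasing $\kappa$, every defining inequality violated at $p(t)$ is thus violated at $p(t)+e$ as well. A component containing $p(t)+e$ must then contain $p(t)$, and its convexity gives $e\in T_P(p(t))=T_\sigma$. □

The next lemma is the key step. A correction of order $t^2$ to the Jacobian, which is invisible in the 2-jet, confines the linearized solutions to a neighborhood of any prescribed subspace of sufficiently large dimension.

**Lemma 4** *Let $S\subset K_\sigma(w)$ be a subspace with $\dim S>\dim V-m$. There are $C>0$ and a matrix polynomial $A(t)=L+tQ(w)+O(t^2)$ of degree at most four such that $A(t)^\top\zeta(t)=a(t)$ and, for all small $t>0$ and all $e=(v,\eta)\in\mathbb R^n\times\mathbb R^m$,*

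$$\operatorname{dist}[v,S]\le C\Big(t\|e\|+t^{-2}\|\Pi(A(t)v+\eta)\|+t^{-2}\operatorname{dist}[e,V]\Big). \tag{10}$$

*Proof* Write $\hat h:=(h,-Lh)$, and choose complements

$$V=X_0\oplus\{\hat h\mid h\in K_\sigma\},\qquad K_\sigma=X_1\oplus K_\sigma(w).$$

Then $\Lambda$ maps $X_0$ isomorphically onto $Y_0:=\Lambda V$, and $Q(w)$ maps $X_1$ isomorphically onto a subspace $Y_1$ with $Y_0\cap Y_1=\{0\}$. By Lemma 1 (a), $Y_0\oplus Y_1\subset z^\perp$. Furthermore,

$$\dim Y_0+\dim Y_1+\dim K_\sigma(w)-\dim S=\dim V-\dim S\le m-1.$$

So there is a linear mapping $\Theta:K_\sigma(w)\to z^\perp$ with kernel $S$ whose range meets $Y_0\oplus Y_1$ only in $0$.

Define $J:K_\sigma(w)\to X_0$ by $\Lambda Jh=-Q(w)h$, and let $J_1h$ be the $\mathbb R^n$-component of $Jh$. Choose a linear mapping $B:\mathbb R^n\to z^\perp$ that agrees with $\Theta-\Pi Q(w)J_1$ on $K_\sigma(w)$. Put

$$A_0(t):=L+tQ(w)+t^2B,\qquad A(t):=A_0(t)+z\big(a(t)-A_0(t)^\top\zeta(t)\big)^\top.$$

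By Lemma 3 (b), $A(t)$ has the asserted expansion and degree, and $A(t)^\top\zeta(t)=a(t)$. Also $\Pi A(t)=\Pi A_0(t)$.

First let $e=(v,\eta)\in V$. It has a unique representation

$$e=e_0+\hat h_1+\hat h+tJh,\qquad e_0\in X_0,\ h_1\in X_1,\ h\in K_\sigma(w),$$

in which $h$ depends linearly on $e$ and does not depend on $t$. The choices of $J$ and $B$ give

$$\Pi(A(t)v+\eta)=\Lambda e_0+tQ(w)h_1+t^2\Theta h+O\big(t\|e_0\|+t^2\|h_1\|+t^3\|h\|\big).$$

The three leading terms lie in fixed independent subspaces. For small $t$ we can absorb the first two error terms and obtain

$$\|e_0\|+t\|h_1\|+t^2\|\Theta h\|\le C\big(\|\Pi(A(t)v+\eta)\|+t^3\|e\|\big).$$

Since $\ker\Theta=S$, we also have

$$\operatorname{dist}[v,S]\le\|e_0\|+\|h_1\|+t\|Jh\|+C\|\Theta h\|.$$

These two estimates prove (10) on $V$. For general $e$, apply this case to the orthogonal projection of $e$ onto $V$. □

We now use the polynomial coordinates

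$$t:=\langle w,u\rangle,\qquad v:=u-\bar u(t)\in w^\perp$$

on $\mathbb R^n$. Call $\theta\in C^\infty(\mathbb R)$ *admissible* if $0\le\theta(t)\le t^4$ for small $t>0$. For $M>0$, define

$$F_\theta(u):=-\bar y(t)+A(t)v+\tfrac12Q(v,v)+\big(Mt\|v\|^2+\theta(t)\big)z. \tag{11}$$

**Proposition 2** *Let $S\subset K_\sigma(w)$ satisfy (4), and take $A(t)$ from Lemma 4. There are $M,\gamma,\gamma'>0$ such that, for every admissible $\theta$, we have $F_\theta\in\mathscr J$, and the following hold for small $t>0$.*

*(a) $\theta(t)z\in(F_\theta+\Gamma)(\bar u(t))$.*

*(b) If $v\in w^\perp$ and $\|v\|\le\gamma t^4$, then $\bar u(t)+v\in\mathrm{SOL}_{F_\theta}$ if and only if $v=0$ and $\theta(t)=0$.*

*(c) If $\theta>0$ on $(0,\infty)$, then $\operatorname{dist}[\bar u(t),\mathrm{SOL}_{F_\theta}]\ge\gamma't^4$.*

*Proof* By Lemma 3 (a) and the expansion of $A(t)$,

$$F_\theta(u)=Lu+\tfrac12Q(tw+v,tw+v)+O(\|u\|^3).$$

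Since $tw+v=u+O(t^2)$, we get $F_\theta\in\mathscr J$.

(a): This follows from $\bar y(t)\in\Gamma(\bar u(t))$.

(b): The "if" part follows from (a). Conversely, let $u=\bar u(t)+v$ be a solution with $\|v\|\le t^4$. We take $t$ so small that $Mt\le1$. The constants $C$ below are then independent of $M$ and $\theta$.

Put $\eta:=-F_\theta(u)-\bar y(t)$, $e:=(v,\eta)$, and $\delta:=\operatorname{dist}[e,V]$. Then $p(t)+e\in P$, and

$$A(t)v+\eta+\tfrac12Q(v,v)+\big(Mt\|v\|^2+\theta(t)\big)z=0. \tag{12}$$

Hence $\|e\|\le C\|v\|+\theta(t)\le\kappa t^3$ for small $t$, and $\|\Pi(A(t)v+\eta)\|\le C\|v\|^2$. From (10) and $\|v\|\le t^4$ we get

$$\operatorname{dist}[v,S]\le C\big(t\|v\|+\theta(t)+t^{-2}\delta\big).$$

The form $\langle z,Q(\cdot,\cdot)\rangle$ is nonnegative on $S$, and $\zeta(t)=z+O(t)$. Comparing $v$ with its projection onto $S$ therefore gives

$$\tfrac12\langle\zeta(t),Q(v,v)\rangle\ge-C\|v\|\big(t\|v\|+\theta(t)+t^{-2}\delta\big).$$

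Now pair (12) with $\zeta(t)$ and use Lemma 3 (b), (c):

$$\begin{aligned}
0&=\langle\nu(t),e\rangle+\tfrac12\langle\zeta(t),Q(v,v)\rangle+Mt\|v\|^2+\theta(t)\\
&\ge\big(\kappa t^2-Ct^{-2}\|v\|\big)\delta+(M-C)t\|v\|^2+(1-C\|v\|)\theta(t).
\end{aligned} \tag{13}$$

Take $M:=C+1$ and $\gamma:=\min\{1,\kappa/C\}$. For $\|v\|\le\gamma t^4$ and small $t$, all three terms are nonnegative. So $v=0$ and $\theta(t)=0$.

(c): A point within distance $\gamma't^4$ of $\bar u(t)$ has coordinates $(t',v')$ with $|t'-t|\le\gamma't^4$ and $\|v'\|\le C\gamma't^4$. For small $\gamma'$ this implies $t'>0$ and $\|v'\|\le\gamma(t')^4$. By (b), the point is not a solution. □

### 3.3 The Main Results

**Theorem 1** *For a polyhedral mapping $\Gamma$ and the class $\mathscr J$ of Section 2, the following are equivalent:*

*(a) The index condition holds.*

*(b) For every $F\in\mathscr J$, the mapping $F+\Gamma$ is square-root subregular at $0$.*

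*(c) For every polynomial $F\in\mathscr J$ of degree at most nine, $F+\Gamma$ is square-root subregular at $0$.*

*(d) For every $C^\infty$ mapping $F\in\mathscr J$, the mapping $F+\Gamma$ is subregular at $0$ of some positive order.*

*(e) For every $C^\infty$ mapping $F\in\mathscr J$, the tangent formula (2) holds at all solutions in some neighborhood of $0$.*

*If these statements hold, then one constant $c$ in Definition 1 (b), with $\alpha=1/2$, serves all $F\in\mathscr J$, and $T_{\mathrm{SOL}_F}(0)=\{0\}\cup\mathscr T$. If they fail, then for each integer $N\ge7$ there is a polynomial $F\in\mathscr J$ of degree at most $N$ such that $F+\Gamma$ is not subregular at $0$ of any order greater than $4/N$.*

*Proof* By Proposition 1, (a) implies (b) with a constant independent of $F$. Clearly, (b) implies (c) and (d). Square-root subregularity at $0$ entails the same property at all nearby solutions. So (b) also implies (e) and the formula for $T_{\mathrm{SOL}_F}(0)$.

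Suppose that (a) fails. The violating vectors $w$ and $z$ can be scaled to unit length, and Lemma 1 (c) allows us to apply Proposition 2. We make three choices of $\theta$, the last two extended by $\theta(0)=0$.

For $\theta(t)=t^N$ with $N\ge7$, the mapping (11) is a polynomial of degree at most $N$, because $v$ has degree at most three in $u$. At $\bar u(t)$, the residual is at most $t^N$, and the distance to the solution set is at least $\gamma't^4$. This excludes every order greater than $4/N$. The case $N=9$ refutes (c).

For $\theta(t)=e^{-1/t^2}$, the same comparison refutes (d).

For $\theta(t)=e^{-1/t^2}\sin^4(1/t)$, put $t_j:=1/(j\pi)$. By Proposition 2 (b), $\bar u(t_j)$ is an isolated solution for large $j$. On the other hand, $\theta(t_j+s)=O(s^4)$, so Proposition 2 (a) gives

$$0\in C^2(F_\theta+\Gamma)(\bar u(t_j)|0)(\bar u'(t_j)).$$

Here $\bar u'(t_j)\neq0$, since $\langle w,\bar u'(t_j)\rangle=1$. Thus (2) fails at the solutions $\bar u(t_j)\to0$, which refutes (e). □

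In particular, the index condition does not depend on the choice of cells. We do not claim that the degree nine is minimal.

Continuity of the second derivative cannot be dropped from the theorem. Let $\mathscr J^{1,1}$ be the class of mappings $F$ with $F(0)=0$ whose derivative is locally Lipschitz and satisfies $F'(u)=L+Q(u)+o(\|u\|)$.

**Theorem 2** *The mapping $F+\Gamma$ is square-root subregular at $0$ for every $F\in\mathscr J^{1,1}$ if and only if*

$$Z_\sigma(w)=\{0\}\quad\text{for all essential cells $\sigma$ and all }w\in\mathscr T_\sigma. \tag{14}$$

*Proof* Suppose that subregularity fails for some $F\in\mathscr J^{1,1}$. Apply Lemma 2 along sequences $x_k\to0$ and $\varepsilon_k\searrow0$. The expansions (9) hold with $F_k=F$. So the first two paragraphs of the proof of Proposition 1 give an essential cell $\sigma$ and unit vectors $w\in\mathscr T_\sigma$ and $z\in Z_\sigma(w)$.

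Conversely, suppose that such $\sigma,w,z$ exist. By Lemma 1 (a), (b), we can apply Lemma 4 with $S=K_\sigma(w)$. In (11), take $\theta(t)=t^9$ and replace $t\|v\|^2$ by $\varphi(t^2,v)$, where

$$\varphi(s,v):=\frac{s^2\|v\|^2}{s^2+\|v\|^2},\qquad\varphi(0,0):=0.$$

The function $\varphi$ is 2-homogeneous and smooth off the origin, so its gradient is Lipschitz. Direct differentiation gives $\|\nabla\varphi(s,v)\|\le3|s|$. Hence the resulting mapping belongs to $\mathscr J^{1,1}$.

For $\|v\|\le t^4\le1$ we have $\frac12\|v\|^2\le\varphi(t^2,v)\le\|v\|^2$. For a solution in this region with small $t>0$, the first line of (13) and Lemma 3 (c) would give

$$0\ge\tfrac12\langle\zeta(t),Q(v,v)\rangle+\tfrac12M\|v\|^2+t^9.$$

This is impossible if $M$ is large. As in Proposition 2 (c), the point $\bar u(t)$ has distance at least $\gamma't^4$ from the solution set, while its residual is at most $t^9$. □

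*Remark 1* Each $N_\sigma$ is contained in the limiting normal cone to $\operatorname{gph}\Gamma$ at the origin. Hence the sufficient condition (40) in [12, Theorem 6] implies (14), which in turn makes the index condition vacuous. Theorem 2 is close in spirit to Gfrerer's work [9,10] on limit set criteria and their relation to $C^1$ perturbations. It explains why degenerate multipliers have to be excluded under the weak smoothness assumptions of [11,12]. Theorem 1 identifies the ones that are harmless for $C^2$ data.

*Remark 2* For $\Gamma\equiv\{0\}$, formally putting $w=0$ in (3) gives the classical inequality between index and corank that ensures local openness [1, Chapter 20]; compare the notion of 2-normality in [2,3]. Our condition does not impose that inequality. It concerns only nonzero directions in $\mathscr T$, and its corank is computed after the contribution of $Q(w)$ has been taken into account.

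*Remark 3* Nearby solutions are needed in Theorem 1 (e). Take $\Gamma\equiv\{0\}$ and the jet of $q(u)=(u_2u_3-u_1^2,\ u_1u_2)$. Then $\mathscr T$ consists of the four open rays on the $u_2$- and $u_3$-axes. On a transversal plane, each ray gives an isolated zero of $q$ of Brouwer degree $\pm1$. Since $t^{-2}F(t\,\cdot)\to q$ locally uniformly, (2) holds at the origin for every $F\in\mathscr J$. However, for $w=(0,0,1)$ and $z=(0,1)$, the form in (3) vanishes on $K_\sigma(w)=\{h\mid h_2=0\}$, so the index condition fails.

## 4 Application: Special Classes of Generalized Equations

### 4.1 Equations with Polyhedral Constraints

Consider the system $F(u)=0$, $u\in\Omega$, where $\Omega$ is a convex polyhedron containing $0$. For a face $\tau$ of $T_\Omega(0)$, put $W_\tau:=\operatorname{span}\tau$ and $N_\tau:=T_\Omega(0)^\circ\cap\tau^\perp$.

**Corollary 1** *Every $F\in\mathscr J$ satisfies an estimate*
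$$\operatorname{dist}[u,F^{-1}(0)\cap\Omega]\le c\sqrt{\|F(u)\|}\quad\text{for $u\in\Omega$ near $0$}$$
*if and only if the following holds. Whenever $\tau$ is a face, $0\ne w\in\tau\cap\ker L$, $z\ne0$, and*

$$-Q(w,w)\in L\tau,\qquad-L^\top z\in N_\tau,\qquad-Q(w)^\top z\in\operatorname{im}L^\top+N_\tau,$$

*the index of $\langle z,Q(\cdot,\cdot)\rangle$ on $\{h\in W_\tau\cap\ker L\mid Q(w,h)\in LW_\tau\}$ is at least the codimension of $LW_\tau+Q(w)(W_\tau\cap\ker L)$ in $\mathbb R^m$.*

*Proof* Apply Theorem 1 with $P=T_\Omega(0)\times\{0\}$. The cells $\sigma=(\operatorname{ri}\tau)\times\{0\}$ are essential, with $N_\sigma=N_\tau\times\mathbb R^m$. □

For a single unconstrained equation with $L=0$, the condition says that the Hessian is definite or indefinite. It may be singular in the second case. For instance, $u_1u_2$ and $u_1u_2+u_3^3$ have the same jet, which guarantees the error bound, although their zero sets are not locally homeomorphic. For systems, the criterion can produce exact dimensional thresholds.

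*Example 1* Take the jet at the origin of the unconstrained matrix equation

$$XY=0,\qquad X\in\mathbb R^{m_1\times k},\ Y\in\mathbb R^{k\times m_2}.$$

We claim that it guarantees square-root subregularity for all $C^2$ mappings if and only if

$$k>m_1m_2-\min\{m_1,m_2\}. \tag{15}$$

Let $w=(X,Y)\in\mathscr T$ have ranks $r$ and $s$, so that $1\le r+s\le k$. In suitable bases,

$$X=\begin{pmatrix}I_r&0&0\\0&0&0\end{pmatrix},\quad Y=\begin{pmatrix}0&0\\I_s&0\\0&0\end{pmatrix},\quad Q(w)(\dot X,\dot Y)=\begin{pmatrix}\dot X_{12}+\dot Y_{11}&\dot Y_{12}\\\dot X_{22}&0\end{pmatrix}.$$

The corank is $(m_1-r)(m_2-s)$, and the multipliers are the matrices $Z$ in the lower right block. On $\ker Q(w)$, the form in (3) equals $2\langle Z,\dot X_{23}\dot Y_{32}\rangle$, which has index $(k-r-s)\operatorname{rank}Z$. So the index condition requires

$$k\ge r+s+(m_1-r)(m_2-s)$$

whenever $r<m_1$, $s<m_2$, and $1\le r+s\le k$. In this range the right-hand side is nonincreasing in $r$ and $s$. The cases with $r+s=1$ give (15). For $m_1=m_2=1$, both conditions always hold.

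In particular, the error bound is guaranteed for $m_1=m_2=2$ and $k=3$. Here 2-regularity fails at $(r,s)=(1,0)$. The classical index inequality of Remark 2 fails too, since a multiplier of rank one has index $3<4$.

Pseudo-subregularity of order two [10], that is, the estimate $\operatorname{dist}[u,\mathrm{SOL}_F]\le c\,r_F(u)/\|u\|$, also fails. With matrix units $E_{ij}$, the point $t(E_{11}+\epsilon E_{22},\ \epsilon E_{21})$ has residual $t^2\epsilon^2$. Its distance from the solution set is at least a constant times $t\epsilon$, because the second row of $X$ and the first column of $Y$ must become orthogonal. Letting $\epsilon\to0$ contradicts the estimate. □

### 4.2 Variational Inequalities over Polyhedra

If $m=n$ and $\Gamma$ is the normal cone mapping of a convex polyhedron, then $\operatorname{gph}\Gamma$ has dimension $m$. This covers square systems of equations and nonlinear complementarity problems. In such cases the criterion simplifies considerably.

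**Corollary 2** *Suppose that $\dim P\le m$. Then the index condition holds if and only if $\mathscr T=\varnothing$. In particular, if $0$ is a nonisolated solution for some $F\in\mathscr J$, then there is a $C^\infty$ mapping $\tilde F\in\mathscr J$ such that $\tilde F+\Gamma$ is not subregular at $0$ of any order.*

*Proof* If $\mathscr T=\varnothing$, the index condition is vacuous. Conversely, suppose that it holds, and that there is a unit vector $w\in\mathscr T_\sigma$ for some cell $\sigma$, essential or not. Take the curve $p(t)$ of Lemma 3 (a), and put

$$R(t):=\Lambda p(t)+\tfrac12Q(\bar u(t),\bar u(t))=O(t^3).$$

For $b\in\mathbb R^m$, define $F_b\in\mathscr J$ by

$$F_b(u):=Lu+\tfrac12Q(u,u)-R(\langle w,u\rangle)-\langle w,u\rangle^3b.$$

Then $r_{F_b}(\bar u(t))\le t^3\|b\|$ for small $t>0$. Proposition 1 applies on one ball to all $F_b$ with $\|b\|\le1$. So, for a small fixed $t_0>0$, every point of the arc $\bar u([t_0,2t_0])$ lies within $O(\sqrt{\|b\|})$ of $\mathrm{SOL}_{F_b}$.

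The solutions with $\langle w,u\rangle>0$ correspond to the fiber over $b$ of the semialgebraic mapping

$$(u,y)\mapsto\langle w,u\rangle^{-3}(F_0(u)+y),\qquad(u,y)\in P,\ \langle w,u\rangle>0.$$

Its domain has dimension at most $m$. By semialgebraic triviality [8, Section 9.3], the fibers over a dense set of $b$ are finite, with a uniform bound on their cardinality. As $b\to0$, such sets cannot approximate all points of an arc. This contradiction proves the equivalence.

Finally, a nonisolated solution has a nonzero tangent direction, which belongs to $\mathscr T$ by Definition 1 (a). Now use Theorem 1 (d). □

### 4.3 Complementarity Systems

Let $u^*$ solve

$$G(u)\ge0,\qquad H(u)\ge0,\qquad G(u)^\top H(u)=0, \tag{16}$$

where $G,H:\mathbb R^n\to\mathbb R^l$ are $C^2$. A *pattern* is a selection of component functions $G_i,H_i$ that vanish at $u^*$, containing at least one of $G_i,H_i$ for each $i$.

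Given a pattern, let $E$ be the vector of selected functions, and let $D$ be the vector of unselected functions that vanish at $u^*$. Let $\mathscr M$ be the cone of multipliers for $E$ whose entries for $G_i$ and $H_i$ are nonnegative whenever both functions are selected. All derivatives below are taken at $u^*$.

**Corollary 3** *The following are equivalent:*

*(a) For all $C^2$ mappings $\tilde G,\tilde H$ with the same 2-jets at $u^*$ as $G,H$, the solution set $\widetilde{\mathrm{SOL}}$ of the corresponding system (16) satisfies, for some $c>0$,*
$$\operatorname{dist}[u,\widetilde{\mathrm{SOL}}]\le c\sqrt{\|\min\{\tilde G(u),\tilde H(u)\}\|}\quad\text{for $u$ near $u^*$.}$$

*(b) For every pattern and all $w\ne0$, $\mu\in\mathbb R^n$, $z\in\mathscr M\setminus\{0\}$, and $\lambda\in\mathscr M$ with*
$$\begin{aligned}
E'w&=0,& E''(w,w)+E'\mu&=0,\\
D'w&\ge0,& D''(w,w)+D'\mu&\ge0,\\
(E')^\top z&=0,& E''(w)^\top z+(E')^\top\lambda&=0,
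\end{aligned}$$
*the number of positive eigenvalues of $\langle z,E''(\cdot,\cdot)\rangle$ on $\{h\in\ker E'\mid E''(w,h)\in\operatorname{im}E'\}$ is at least the codimension of $\operatorname{im}E'+E''(w)\ker E'$.*

*Proof* Take $F=-(G,H)$ and $\Gamma\equiv\{(a,b)\mid\min\{a,b\}=0\}$. Then $r_F$ lies between $\|\min\{G,H\}\|$ and $\sqrt2$ times this quantity.

After the normalization of Section 2, each pattern defines a cell. On it, the coordinates belonging to $E$ vanish, those belonging to $D$ are positive, and all others are free. These cells partition $P$. The cone $N_\sigma$ equals $-\mathscr M$ in the coordinates of $E$ and is zero in all others, so every cell is essential. Since $Q=-(G,H)''$, statement (b) is the index condition. Apply Theorem 1. □

*Example 2* Let $n=3$, $u^*=0$, $G(u)=u_1u_2$, and $H(u)=u_3$. The system in (b) is solvable only for the pattern $E=G$, with $w$ a positive multiple of $(0,0,1)$. The codimension is then one, and $zG''$ has one positive eigenvalue for every $z\ne0$. So the error bound and the tangent formula hold for all $C^2$ data with this jet. The same $w$ and $z$ violate the sufficient condition (44) in [12, Theorem 7]. □

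## Conclusion

For generalized equations with a polyhedral set-valued part, the index condition describes exactly the 2-jets that guarantee square-root subregularity for $C^2$ data. The same jets are the only ones that guarantee any Hölder error bound, or the computation of tangents by second-order contingent derivatives at all nearby solutions. For given $\Gamma$, every sufficient condition for these properties that uses only the 2-jet of the smooth part must therefore imply the index condition. If the derivative is merely locally Lipschitz and differentiable at the solution, the exact condition for square-root subregularity is the stronger requirement (14). Our arguments rely on polyhedrality and leave the nonpolyhedral case open.
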